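# Evaluating integer recourse by Gröbner basis reductions: a lower bound for randomized oracle algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving an integer second-stage problem once its reduced Gröbner basis is available. The basis and the objective are accessed through oracles, and a reduction returns an applicable basis element of greatest gain. We construct packing problems with $N+1$ rows and exponentially many columns on which every randomized algorithm needs $2^{\Omega(N^{1/3})}$ queries, even to approximate the optimal value. The same bound follows for Gärtner's abstract optimization problems on $N$ elements, for which $2^{O(\sqrt N)}$ queries are known to suffice. We also prove a bound of $2^{\Omega(m^{1/4})}$ for binary programs with $m$ variables, a known linear objective and hidden constraints, given an augmentation oracle for that objective under arbitrary upper bounds.

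## 1 Introduction

Consider the two-stage stochastic program with integer recourse

$$\max\{cx+Q(x) : x\in C\},\tag{1}$$

where

$$Q(x)=E_\xi\, v(\xi-Tx)\tag{2}$$

and

$$v(s)=\max\{qy : Wy\le s,\ y\in\mathbb Z^m_+\}.\tag{3}$$

Schultz, Stougie and van der Vlerk [11] solve such programs by inspecting a finite set of first-stage candidates. This requires many values of $v$. Following Conti and Traverso [3], they compute a Gröbner basis for (3) in advance and obtain each value by reduction. The premise is that the expense lies in computing the basis, and that later evaluations cost little.

A Gröbner basis supplies an improving step for every non-optimal solution and every right-hand side. This does not bound the number of steps. But neither does one long sequence of reductions refute the premise, since the basis can be used in other ways. An algorithm may scale the right-hand side, withhold resources at random, restart from the solution of another scenario, or always select the best available step. We ask whether some such method is always fast.

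We show that the answer is negative if the basis and the objective are used as oracles. Our second-stage problems have $N+1$ rows, matrix entries $0,1,2$, and profits with $O(N^{4/3})$ bits. They have $2^{O(N\log N)}$ columns, each with a short name. On these problems every randomized algorithm needs $2^{\Omega(N^{1/3})}$ queries (Theorem 5.1). This holds although the algorithm may submit monomials belonging to any right-hand side and receives a basis element of greatest gain. It also holds for approximate evaluation and for parallel queries. The bound concerns queries and is expressed in the number of rows. It does not settle the complexity of reduction when the whole basis is counted as input.

The result has a consequence outside stochastic programming. Gärtner [5] introduced *abstract optimization problems* to extend the subexponential linear programming algorithms of Kalai [7] and of Matoušek, Sharir and Welzl [9]. On $N$ elements, he proved that deterministic algorithms need $2^N-1$ oracle calls, while an expected number of $2^{O(\sqrt N)}$ calls suffices with randomization. Superpolynomial lower bounds are known for particular randomized pivoting rules [4, 8]. In the related setting of unique sink orientations, [13] gives an almost quadratic bound for deterministic algorithms. To our knowledge, no superpolynomial bound was known that covers all randomized algorithms for abstract optimization problems. Theorem 6.1 gives $2^{\Omega(N^{1/3})}$.

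Several known results help to place these bounds. Without a precomputed basis, toric normal forms are NP-hard to compute [2]. With the Graver basis, which serves all objectives at once, greedy augmentation takes a number of steps polynomial in the size of the program [6]. For binary programs, an augmentation oracle that accepts *every* linear objective yields a polynomial algorithm [12]. Theorem 6.2 shows that an oracle for *one* objective does not, even if it accepts arbitrary upper bounds on the variables.

Two ingredients of the proof are borrowed. Binary counters are the usual source of long pivoting sequences [4]. Revealing a random instance one layer per round is the method used for parallel lower bounds in [1, 10]. The new ingredient is a system of random keys that prevents an algorithm from skipping values of the counter.

Section 2 specifies the queries. Section 3 introduces the counter and its keys, and Section 4 turns them into a second-stage problem. The lower bound is proved in Section 5. Section 6 treats first-stage decisions, abstract optimization problems and binary recourse. Section 7 lists what remains open.

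## 2 Function evaluations by reduction

Let $W$ be a non-negative integer matrix without zero columns. After adding slack variables $w$, we identify a solution $(y,w)$ of (3) with the monomial having this exponent vector. Assume that the optimal solution is unique for every non-negative integer right-hand side.

Call a monomial *standard* if it is optimal for its own right-hand side. We use the following description of the reduced Gröbner basis of the toric ideal of $(W\ I)$, for a term order that ranks better solutions lower; see [14, 15].

> The basis contains one binomial $\mu-\mu^*$ for each non-standard monomial $\mu$ all of whose proper divisors are standard. Here $\mu^*$ is the optimal solution with the same right-hand side as $\mu$.

We call $\mu$ the *leading monomial*. The *gain* of the binomial is the profit of $\mu^*$ minus that of $\mu$.

An algorithm knows $W$ and may perform unlimited computation. It has two kinds of queries.

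- A *profit query* names a column and returns its coefficient in $q$.
- A *reduction query* names any monomial. If the monomial is standard, this is reported. Otherwise the answer is a basis element of greatest gain among those whose leading monomial divides it. Ties are broken by a fixed order of the leading monomials.

Queries are made in *rounds*, and each round may depend on all earlier answers. The *width* of a round is the number of columns of $W$ that its queries mention, counted separately for each query. Ordinary reduction makes one query per round.

## 3 A counter with hidden keys

### 3.1 Parameters and keys

Fix an integer $t\ge7$ and put

$$k=36t^2,\qquad d=tk,\qquad N=6d=(6t)^3,\qquad \ell=2^t-1.$$

Let $H=\{1,\dots,N\}$ be the set of *resources*. Define thresholds

$$g_\rho=4d+\rho k,\qquad \rho=0,\dots,t.$$

Thus $g_0=4d$ and $g_t=5N/6$.

The integers $0,\dots,\ell$ are called *grades*. Their binary digits are numbered $0,\dots,t-1$, starting with the least significant. The *rank* $\rho(j)$ of a grade $j\ge1$ is the position of its lowest non-zero bit.

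For a grade $i$, let $i[\rho]$ be obtained by setting bit $\rho$ to one and all lower bits to zero. This grade has rank $\rho$. We use two elementary facts.

- If bit $\rho$ of $i$ is one, then $i[\rho]\le i$.
- As $\rho$ runs upwards through the zero bits of $i$, the grades $i[\rho]$ increase, starting at $i+1$.

Write $A(i)=\{i[\rho]:\text{bit $\rho$ of $i$ is one}\}$.

**Example 3.1** Let $t=7$ and $i=1001010$ in binary notation. Then $A(i)=\{1000000,\ 1001000,\ 1001010\}$. The zero bits give

$$i[0]=1001011,\quad i[2]=1001100,\quad i[4]=1010000,\quad i[5]=1100000.$$

The first of these is the next value of the counter. The other three are the jumps that we want to prevent. $\triangleleft$

For $j=1,\dots,\ell$, form a random family $\mathcal K_j$ by including each $k$-subset of $H$ with probability

$$\pi_j=N\Big/\binom{g_{\rho(j)+1}}{k}.$$

All choices are independent. Members of $\mathcal K_j$ are *keys* of $j$. A key of $j$ with one element removed is a *ticket* of $j$. The families together form the *key system*.

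Reaching grade $i$ will require a key for every member of $A(i)$. Keys of higher rank are much rarer. Hence a set that contains an unknown key of high rank is, with high probability, so large that it contains keys for all grades of lower rank.

### 3.2 Typical sets

**Definition 3.1** The key system is *rich* if, for every $j\ge1$, each subset of $H$ with at least $g_{\rho(j)+1}$ elements contains a key of $j$.

A set $S\subseteq H$ is *$h$-typical* if the following hold for every grade $j>h$.

(T1) If $|S|\le g_{\rho(j)}$, then $S$ contains no ticket of $j$.

(T2) If $|S|\le d$ and $K$ is a key of a grade other than $j$, then $S\cup K$ contains no ticket of $j$.

**Lemma 3.1** *For $h=0,\dots,\ell-1$, let $\mathcal S_h$ be a collection of at most $2^{t+1}$ subsets of $H$. Suppose that $\mathcal S_h$ is determined by $\mathcal K_1,\dots,\mathcal K_h$ and by random variables independent of the key system. With probability at least $1-2^{-t}/t$, the system is rich and, for every $h$, all members of $\mathcal S_h$ are $h$-typical.*

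*Proof.* A fixed set with at least $g_{\rho(j)+1}$ elements contains no key of $j$ with probability at most $e^{-N}$. Therefore richness fails with probability at most $2^t(2/e)^N$.

Next fix a set $X$ with $|X|\le g$, where $2k\le g\le g_{\rho(j)+1}$. At most $N\binom g{k-1}\le N\binom gk$ sets of size $k$ have at least $k-1$ elements in $X$. Hence

$$\Pr(X\text{ contains a ticket of }j)\le N^2\left(\frac g{g_{\rho(j)+1}}\right)^k.\tag{4}$$

Let $S\in\mathcal S_h$ and $j>h$. Condition on the auxiliary random variables and on all families other than $\mathcal K_j$. This fixes $S$ and leaves the distribution of $\mathcal K_j$ unchanged. By (4) with $g=g_{\rho(j)}$, condition (T1) fails with probability at most

$$N^2\left(1-\frac1{5t}\right)^k\le N^2e^{-7t}.$$

For (T2), each set $S\cup K$ has at most $2d$ elements. By (4), it contains a ticket of $j$ with probability at most $N^22^{-k}$. Moreover, every grade $j'\ge 1$ satisfies

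$$E|\mathcal K_{j'}|=\pi_{j'}\binom Nk\le N(N/g_0)^k=N(3/2)^k.$$

Summing over all keys $K$ and removing the conditioning, (T2) fails with probability at most $2^tN^3(3/4)^k$.

There are at most $2\cdot4^t$ sets and fewer than $2^t$ choices of $j$. The total failure probability is thus at most

$$2^t(2/e)^N+2\cdot8^tN^2e^{-7t}+2\cdot16^tN^3(3/4)^k.$$

After multiplication by $t2^t$, each term is less than $1/3$ at $t=7$ and decreases for larger $t$. $\square$

## 4 The second-stage problem

### 4.1 Columns and profits

A *plan* is a tuple $P=(i,X_0,\dots,X_{t-1})$, where $i$ is a grade and each *slot* $X_\rho$ is a subset of $H$ with at most $k$ elements. Its *support* $B(P)=\bigcup_\rho X_\rho$ has at most $d$ elements. The plan *fits* in a set $S$ if $B(P)\subseteq S$.

There is a variable $y_P$ for every plan, and one further variable $z$. The second-stage problem is

$$\begin{aligned}
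v(s_0,s)=\max\ &\sum_Pq_Py_P+Mz\\
\text{subject to }&\sum_Py_P+2z\le s_0,\\
&\sum_{P:\,a\in B(P)}y_P\le s_a\qquad(a\in H),\\
&y_P,\ z\in\mathbb Z_+.
\end{aligned}\tag{5}$$

Its matrix depends only on $t$ and has $2^{O(N\log N)}$ columns. The problem is feasible and bounded for every non-negative right-hand side.

Given a key system and $L\in\{1,\dots,\ell\}$, we define the profits of *instance $L$*. In this instance, grades above $L$ are regarded as having no keys and no tickets. A plan of grade $i$ is *valid* if, for every $\rho$,

- $X_\rho$ is a key of $i[\rho]$ when bit $\rho$ of $i$ is one;
- $X_\rho$ is empty or is a ticket of $i[\rho]$ when that bit is zero.

In particular, the plan $P_0=(0,\emptyset,\dots,\emptyset)$ is valid. Invalid plans have profit zero.

A valid plan receives digits $\delta_0,\dots,\delta_{2t}$ as follows. Put $\delta_{2t}=i$. The number $\sum_{a\in X_\rho}2^{a-1}$ is placed in position $t+\rho$ if bit $\rho$ of $i$ is one, and in position $t-1-\rho$ otherwise. All remaining digits are zero. With $\Lambda=2^{N+2}$, set

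$$q_P=1+\sum_{r=0}^{2t}\delta_r\Lambda^r,\qquad U=\Lambda^{2t},\qquad M=2^{t+1}U+1.$$

Thus the grade matters most, then the keys, and then the tickets. Among tickets, those of *lower* rank matter more. Distinct valid plans have distinct profits, and a valid plan of grade $i$ satisfies

$$iU<q_P\le(i+1)U.\tag{6}$$

All profits have $O(N^{4/3})$ bits.

Suppose that $P'$ is better than $P$ and both are valid. The *level* of this improvement is the highest position $r$ at which their digits differ. Since all digits are below $\Lambda/4$,

$$\tfrac23\Lambda^r<q_{P'}-q_P<\tfrac13\Lambda^{r+1}.\tag{7}$$

An improvement of higher level therefore always has greater gain.

### 4.2 The reduced Gröbner basis

Let $w_0$ and $w_a$, $a\in H$, be the slack variables. For $D\subseteq H$, write $w^D=\prod_{a\in D}w_a$.

**Lemma 4.1** *In every instance, (5) has a unique optimal solution for each non-negative integer right-hand side. The reduced Gröbner basis consists of the following binomials.*

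(a) $w_0-y_{P_0}$.

(b) $y_Py_{P'}-z\,w^{B(P)}w^{B(P')}$*, where $y_P$ and $y_{P'}$ are standard and $P=P'$ is allowed.*

(c) $y_Pw^D-y_{P'}w^{(B(P)\cup D)\setminus B(P')}$*. Here $D\subseteq H\setminus B(P)$ is an inclusion-minimal set, possibly empty, such that $P$ is not the best plan fitting in $B(P)\cup D$, and $P'$ is that best plan.*

*Proof.* Since $M$ exceeds twice the profit of every plan, an optimal solution has $z=\lfloor s_0/2\rfloor$. If $s_0$ is even, this determines the solution. If $s_0$ is odd, the solution also uses the best plan fitting in $\{a:s_a\ge1\}$. That plan is valid and unique, because $P_0$ always fits and has positive profit.

A monomial is therefore non-standard precisely in three cases: it contains $w_0$; it has at least two $y$-factors; or it has a single $y$-factor and a better plan fits in the available resources. The minimal such monomials and their optimal replacements are those listed. $\square$

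The next lemma shows that an element of type (c) draws all its new resources from one key.

**Lemma 4.2** *Consider an element of type (c) in which $P$ is valid and has grade $i$. There is a position $\rho$ such that the slot $X'_\rho$ of $P'$ contains $D$ and is a key or ticket of $i[\rho]$. Moreover, one of the following holds.*

1. *The grade of $P'$ exceeds $i$, and $X'_\rho$ is a key.*
2. *The grade of $P'$ is $i$, and the level of the improvement is the digit position of slot $\rho$.*

*Proof.* Suppose first that $P'$ has grade $j>i$. Let $\rho$ be the highest bit at which $i$ and $j$ differ. Then $X'_\rho$ is a key of $j[\rho]=i[\rho]$. Form a plan $P''$ of grade $i[\rho]$ by retaining the slots of $P$ above $\rho$, using $X'_\rho$ in slot $\rho$, and emptying the lower slots.

Suppose instead that the grades agree. Let $\rho$ be the slot corresponding to the highest differing digit. This digit is larger for $P'$, so $X'_\rho$ is non-empty. Form $P''$ from $P$ by replacing slot $\rho$ with $X'_\rho$.

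In both cases $P''$ is valid, is better than $P$, and fits in $B(P)\cup X'_\rho\subseteq B(P)\cup D$. Minimality of $D$ gives $D\subseteq X'_\rho$. $\square$

## 5 Counting the reductions

We first show that, on typical sets, a reduction of greatest gain does not reveal keys of distant grades. Tickets are introduced for this purpose. A distant key cannot be acquired in one basis step, because one of its tickets already gives an improvement. The gain of that ticket is too small for it to be selected.

**Lemma 5.1** *Let the key system be rich and let $1\le h\le L\le\ell$. Let $P$ be a plan with support $B$, let $B\subseteq S\subseteq H$, and suppose that $B$ and $S$ are $(h-1)$-typical. Denote by $E_L$ the set of basis elements of instance $L$ with leading monomial $y_Pw^D$, where $D\subseteq S\setminus B$. Define $E_h$ likewise. Then:*

1. *The profit of $P$, and whether $y_P$ is standard, are the same in instances $h$ and $L$.*
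2. *$E_h\subseteq E_L$, with the same gains.*
3. *If $E_L\ne E_h$, then $E_h$ is non-empty, and every element of $E_h$ has greater gain than every element of $E_L\setminus E_h$.*

*Proof.* Call a set *plain* if it contains no ticket of a grade above $h$ in the full key system. Plans fitting in a plain set have the same profits in both instances. Consequently, if $B\cup D$ is plain, then $y_Pw^D$ is a leading monomial in both instances or in neither, with the same binomial and gain.

By (T1), $B$ contains no ticket of a grade $j\ge h$. Thus $B$ is plain, which proves assertion 1. If $y_P$ is non-standard, both $E_h$ and $E_L$ consist of the same element, with $D=\emptyset$. We may therefore assume that $y_P$ is standard. Then $P$ is valid. A valid plan of positive grade contains a key of that grade, so the grade $i$ of $P$ is at most $h-1$.

By (T2),

$$B\cup K\text{ is plain whenever $K$ is a key of a grade at most }h.\tag{8}$$

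For an element of $E_h$, Lemma 4.2 places $D$ inside such a key. This proves assertion 2.

Now take an element of $E_L\setminus E_h$, with associated $D$ and $P'$. The set $B\cup D$ is not plain, so $D\ne\emptyset$. Choose $\rho$ as in Lemma 4.2. By (8), $i[\rho]>h$. Hence bit $\rho$ of $i$ is zero. Slot $\rho$ of $P$ is empty, since $B$ is plain.

Suppose that $X'_\rho$ is a key, and choose $a\in D\subseteq X'_\rho$. Placing the ticket $X'_\rho\setminus\{a\}$ in slot $\rho$ of $P$ gives a better valid plan that fits in $B\cup(D\setminus\{a\})$. This contradicts the minimality of $D$. The second alternative of Lemma 4.2 therefore holds, and the improvement has level $t-1-\rho$.

The set $S$ contains a ticket of $i[\rho]>h$, so (T1) gives $|S|>g_\rho$. Since $i+1\le h<i[\rho]$, the lowest zero bit of $i$ lies below $\rho$. In other words, $\rho(i+1)<\rho$. By richness, $S$ contains a key of $i+1$. Together with the keys in $P$, it yields a plan of grade $i+1$ that fits in $S$ and is valid in instance $h$. Hence $E_h\ne\emptyset$.

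Finally, consider any element of $E_h$. Its level is either at least $t$, or equals $t-1-\sigma$ for a zero bit $\sigma$ of $i$. In the latter case its improved plan contains a ticket of $i[\sigma]$. Then $i[\sigma]\le h<i[\rho]$, so $\sigma<\rho$. In either case the level exceeds $t-1-\rho$, and (7) proves assertion 3. $\square$

In a rich system, a set of at least $5N/6$ resources contains keys of all positive grades. Call $s\in\{0,1\}^N$ *large* if it has at least $5N/6$ ones. By (6), instance $L$ satisfies

$$LU<v(1,s)\le(L+1)U\qquad\text{for every large }s.\tag{9}$$

The upper bound holds for all $s\ge0$.

**Theorem 5.1** *Let $t\ge7$, $N=(6t)^3$ and $1\le R\le2^t-2$. Consider instances $\ell$ and $R$ of (5), over all rich key systems. They satisfy, respectively,*

$$v(1,s)>(2^t-1)U\ \text{ for all large }s,\qquad v(1,s)\le(R+1)U\ \text{ for all }s\ge0.$$

*Suppose that a randomized algorithm tries to distinguish these cases with at most $R$ rounds of profit and reduction queries, each of width at most $2^t$. Then its error probability is at least $1/2-2^{-t}$ on one of these instances.*

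*Proof.* We may assume that the algorithm respects its budget on every sequence of answers. Draw the key system at random. Run the algorithm with the queries of round $h$ answered according to instance $h$, and call this the *reference run*.

The queries in round $h$ depend only on $\mathcal K_1,\dots,\mathcal K_{h-1}$ and the random choices of the algorithm. For each plan $P$ mentioned in this round, put $B(P)$ in $\mathcal S_{h-1}$. If $y_P$ occurs in a submitted monomial $\mu$, also include

$$S=B(P)\cup\{a\in H:w_a\text{ divides }\mu\}.$$

By Lemma 3.1, with probability at least $1-2^{-t}$ the system is rich and, for every $h$, these sets are $(h-1)$-typical. Assume this event, and let $L\in\{R,\ell\}$.

We claim that every query in round $h$ of the reference run has the same answer in instance $L$. For profit queries this is assertion 1 of Lemma 5.1. For a reduction query, that assertion shows that the applicable elements of types (a) and (b), and their gains, are the same. By assertion 2, all applicable elements of type (c) in instance $h$ remain applicable in instance $L$, with the same gains. By assertion 3, each additional applicable element has smaller gain than one already present. This proves the claim.

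By induction on the rounds, the runs on instances $R$ and $\ell$ both coincide with the reference run. They have the same output, so one of them is wrong. Averaging over key systems gives a rich system for which the two error probabilities sum to at least $1-2^{-t}$. $\square$

Taking $R=2^t-2$ shows that exact evaluation, with success probability $2/3$, requires at least $2^{N^{1/3}/6}-1$ rounds of the stated width. Taking $R=2^{\lfloor t/2\rfloor}-1$ shows that $2^{\Omega(N^{1/3})}$ rounds are needed even for approximation within a suitable factor $2^{\Omega(N^{1/3})}$.

## 6 Consequences

### 6.1 First-stage decisions

The difficulty persists when only two first-stage candidates need to be inspected.

**Example 6.1** Let $\xi_1,\dots,\xi_N$ be independent, each equal to one with probability $9/10$ and zero otherwise. With $v$ as in (5), consider

$$\max\{-2^{t-1}Ux+E_\xi\,v(x,\xi):0\le x\le1\}.$$

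This program has relatively complete recourse. Since $v(x,\xi)=0$ for $x<1$, the optimal decision is $x=0$ or $x=1$.

By Hoeffding's inequality, $\xi$ is large with probability at least $1-e^{-2N/225}>0.9$. In instance $\ell$, (9) gives $Q(1)>0.9(2^t-1)U>2^{t-1}U$, so $x=1$ is optimal. In instance $R=2^{t-2}-1$ we have $Q(1)\le2^{t-2}U$, so $x=0$ is optimal. By Theorem 5.1, finding the optimal decision with probability $2/3$ requires at least $2^{t-2}$ rounds of width at most $2^t$. $\triangleleft$

### 6.2 Abstract optimization problems

An abstract optimization problem [5] consists of a finite set $H$, an unknown total order on its subsets, and an oracle. Given $X\subseteq S\subseteq H$, the oracle reports that $X$ is the best subset of $S$, or returns a better subset of $S$. The task is to find the best subset of $H$. Gärtner's algorithm uses an expected number of at most $\exp(2\sqrt N+O(N^{1/4}\ln N))$ calls, where $N=|H|$.

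**Theorem 6.1** *Let $t=\lfloor N^{1/3}/6\rfloor\ge7$. Every randomized algorithm that solves all abstract optimization problems on $N$ elements with probability at least $2/3$ needs at least $2^{t-1}-1$ oracle calls in the worst case.*

*Proof.* Assume first that $N=(6t)^3$, and take an instance of (5). Call $X\subseteq H$ *proper* if $X=B(P)$ for a standard $y_P$. This plan is unique, being the best plan fitting in $X$. Order the proper sets by the profits of their plans, which are distinct. Put all other sets below them in a fixed order. The empty set is proper.

One reduction query decides whether $X$ is proper and, if so, identifies its plan. Indeed, sets with more than $d$ elements are improper. For any other $X$, choose an arbitrary plan $P$ with support $X$ and submit $y_P$. By Lemma 4.1, the answer identifies the best plan fitting in $X$.

We answer a call $(X,S)$ as follows. If $X$ is improper, return $\emptyset$. Otherwise let $P$ be its plan and submit $y_Pw^{S\setminus X}$. If this monomial is standard, then $X$ is the best subset of $S$. If not, the answer contains a better plan $P'$ fitting in $S$, with $y_{P'}$ standard, and we return $B(P')$.

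This is a valid oracle, and each call takes at most two rounds of width one. One more round identifies the plan belonging to the output of the algorithm. On a rich system, the optimal plan in instance $L$ has grade $L$. An algorithm using at most $2^{t-1}-2$ calls would therefore contradict Theorem 5.1 with $R=2^t-2$.

For other $N$, add unused elements and declare every set containing one of them improper. $\square$

By Markov's inequality, the bound $2^{\Omega(N^{1/3})}$ also holds for the expected number of calls of an algorithm that is always correct. Conversely, the simulation above lets Gärtner's algorithm compute $v(1,s)$ with $2^{O(\sqrt N)}$ expected queries. Thus the basis does allow evaluation with far fewer queries than there are columns.

### 6.3 Binary recourse with a known objective

In (5) the matrix is known and the profits are hidden. We now consider few variables, a known objective, and hidden constraints. Let $0\in Y\subseteq\{0,1\}^m$ and

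$$v(u)=\max\{qy:y\in Y,\ y\le u\},\qquad u\in\{0,1\}^m.$$

An *augmentation oracle* receives binary vectors $y\le u$. It reports that $y\notin Y$, reports that $y$ is optimal for $u$, or returns some $y'\in Y$ with $y'\le u$ and $qy'>qy$. No guarantee is made about the size of the improvement.

**Theorem 6.2** *Let $t\ge7$ and $m=432t^4$. There is an explicit $q\in\mathbb Z^m$, with $\|q\|_\infty<2^t$, for which the following holds. Every randomized algorithm that computes $v(1,\dots,1)$ with probability at least $2/3$, for every $Y$ and every augmentation oracle, needs at least $2^t-1$ calls in the worst case.*

*Proof.* Take $t$ independent key systems, indexed by $b=0,\dots,t-1$. Say that $S$ *opens* grade $j$ in a system if it contains a key of every member of $A(j)$.

We first make an observation. Suppose that the system is rich and that an $(h-1)$-typical set $S$ opens a grade $j>h$. Since $j\in A(j)$, (T1) gives $|S|>g_{\rho(j)}$. Every member of $A(j-1)\setminus A(j)$ has rank below $\rho(j)$. By richness, $S$ opens $j-1$. Repeating this argument gives

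$$|S|>d\quad\text{and}\quad S\text{ opens }h.\tag{10}$$

Introduce variables $y^+_{b,a}$ and $y^-_{b,a}$ for $a\in H$, with profits $2^b$ and $-2^b$. There are $2tN=m$ variables. For a binary vector $y$, put

$$S_b(y)=\{a:y^+_{b,a}=y^-_{b,a}=1\},\qquad e_b(y)=\sum_{a\in H}(y^+_{b,a}-y^-_{b,a}).$$

Then $qy=\sum_b2^be_b(y)$. Let $Y_L$ consist of the vectors with $qy\le L$ such that, for every $b$,

$$e_b(y)\in\{0,1\},\qquad |S_b(y)|\le d,\qquad S_b(y)\text{ opens grade $qy$ in system }b.$$

The oracle for $Y_L$ returns a better point of least profit, with ties broken lexicographically.

Suppose that every $S_b(u)$ has more than $d$ elements and opens a grade $j\le L$ in system $b$. Then $Y_L$ contains a point $y\le u$ of profit $j$. To construct it, choose within $S_b(u)$ a key for each member of $A(j)$, and set both variables to one on their union. If bit $b$ of $j$ is one, also set $y^+_{b,a}=1$ for one further $a\in S_b(u)$. In particular, $v(1,\dots,1)=L$ if all systems are rich.

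Now consider an algorithm with at most $\ell-1$ calls. In the reference run, answer call $h$ according to $Y_h$. For its query $(y,u)$, put $S_b(y)$ and $S_b(u)$ in the collection $\mathcal S_{h-1}$ of system $b$. Apply Lemma 3.1 to each system, treating the others as auxiliary random variables. With probability at least $1-2^{-t}$, all systems are rich and the sets recorded for each call $h$ are $(h-1)$-typical.

Assume this event and let $L\ge h$. If the submitted $y$ belongs to $Y_L$, then (T1) gives $qy\le h-1$. Thus its membership is the same in $Y_h$ and $Y_L$.

Suppose that $y$ is feasible. If $Y_L$ has a point below $u$ with profit greater than $h$, then (10) and the construction above give such a point with profit exactly $h$. A better point of least profit, if one exists, therefore has profit at most $h$. Since $Y_h=\{y\in Y_L:qy\le h\}$, the two oracles give the same answer.

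The runs on $Y_{\ell-1}$ and $Y_\ell$ consequently coincide, although their optimal values differ. Averaging as in Theorem 5.1 gives an instance with error probability greater than $1/3$. $\square$

## 7 Concluding remarks

A reduced Gröbner basis provides improving steps for all right-hand sides. We have shown that oracle access to these steps, even to the best one, does not permit evaluation with a number of queries polynomial in the number of rows and the bit length of the entries. A general guarantee of this kind would have to use more information. For example, in (5) with $s_0=1$, a single Graver basis element leads from any plan to the optimum.

Three questions remain open here.

First, (5) has exponentially many columns, and the constraints in Theorem 6.2 are hidden. We have not determined whether a feasible solution can always be improved to an optimal one in time polynomial in its encoding length and that of an explicitly listed reduced basis.

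Second, the randomized complexity of abstract optimization problems now lies between $2^{\Omega(N^{1/3})}$ and $2^{O(\sqrt N)}$. Our exponent arises because separating $t$ ranks takes keys of size about $t^2$, and a plan must hold $t$ keys.

Third, our improving steps may require many new resources at once. The proof therefore gives no lower bound for linear programming, LP-type problems or unique sink orientations, where non-optimality can be detected by a single constraint or coordinate.
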